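# Small Cuts in MapReduce from One Traversal, with an Application to Density-Based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertices in the same $k$-edge-connected component of a graph cannot be separated by deleting fewer than $k$ edges. We compute these components in MapReduce with $N^{\delta}$ memory per machine and $N^{1+\varepsilon}$ memory in total, where $N$ is the input size and $\delta,\varepsilon>0$ are arbitrary constants.

For $2\le k=o(\log N/\log\log N)$, we give a deterministic $O(\log k)$-round algorithm, provided that a traversal of a spanning forest is part of the input. Without a traversal, this yields a randomized $O(\log D+\log k)$-round algorithm for graphs of diameter $D$. To our knowledge, such a bound was known only for $k\le2$. Under the one-cycle versus two-cycles conjecture, $\Omega(\log k)$ rounds are necessary even with a traversal.

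The method also finds small vertex cuts in graphs of small degree. For $n$ points in the plane with integer coordinates and $2\le k\le(\log n)^{1/5}$, a randomized $O(\log k)$-round algorithm finds a minimum vertex cut in every component of their disk graph that has a cut of size below $k$. It also finds the biconnected components in $O(1)$ rounds, with no assumption on the size, diameter or shape of the clusters.

**MSC (2010):** 68W10, 68Q25, 05C40.

**Keywords:** massively parallel algorithms, edge connectivity, vertex sparsifiers, disk graphs, clustering.

## 1. Introduction

The clusters of DBSCAN [12] are the connected components of a disk graph on the core points, so one thin chain of points can merge two dense groups. Aghamolaei and Ghodsi [2] therefore proposed refining the clusters into biconnected components in MapReduce. Their constant-round algorithm assumes clusters of bounded diameter that consist of few convex pieces. They also studied connectivity when a traversal of the graph is supplied with the input.

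These two themes suggest a question about all graphs: once plain connectivity has been solved, how many more rounds does higher connectivity cost? For slowly growing $k$, we show that one traversal reduces the cost of $k$-edge-connectivity to $O(\log k)$ rounds, and that this is conditionally optimal.

### 1.1. Problem Definition.

Graphs are undirected and may have parallel edges. The size $N$ of a graph is its number of vertices plus its number of edges. A *traversal* lists the vertices of a rooted spanning forest in preorder, tree after tree, with the start of each tree marked. We consider three problems, for an integer $k\ge2$.

- **$k$-Edge-Connected Components ($k$-ECC):** Label the vertices so that two vertices get the same label exactly when they are joined by $k$ edge-disjoint paths.
- **Small Cut Queries:** For each of up to $N$ pairs of vertices, return a minimum edge cut (or vertex cut) between them if it has fewer than $k$ elements.
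- **Grouping by $k$-Blocks:** A vertex set is *inseparable* if no two of its members can be separated by deleting fewer than $k$ other vertices. A *$k$-block* is a maximal inseparable set of at least $k$ vertices [6]. An *anchor* is an inseparable set of exactly $k$ vertices, such as a $k$-clique. Given up to $N$ anchors, group them by the $k$-block that contains them.

For $k=2$, grouping the edges by blocks gives the biconnected components.

### 1.2. Literature Review.

**1.2.1. Connectivity in MapReduce.** Let $D\ge2$ bound the diameter of every component. With total memory $N^{1+\varepsilon}$, Andoni, Song, Stein, Wang and Zhong [3] compute a rooted spanning forest in $O(\log D)$ rounds. The closest work to ours is by Andoni, Stein and Zhong [4], who find the bridges, and hence solve the case $k=2$, within the same bounds. Their algorithm also works with linear total memory, at the cost of a factor $\log\log N$ in the rounds. Ours does not cover linear total memory.

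We know of no earlier $O(\log D)$-round algorithm in this memory regime for any $k\ge3$, although cycle space sampling [21] is a natural route to $k=3$. The sublinear-memory minimum cut algorithms of [14] take at least logarithmically many rounds. In the distributed CONGEST model, Parter [20] finds minimum cuts of constant size in $\mathrm{poly}(D)$ rounds.

**1.2.2. Sparsifiers for Small Cuts.** Chalermsook et al. [7] contract a graph to size linear in a set of terminals while preserving all small cuts between them. This was extended to hypergraphs in [15]. We borrow three things from [7]:

- the outline of repeatedly decomposing and contracting;
- the splitting argument that bounds the size of the result;
- divide and conquer over a batch of queries.

Their decomposition uses expanders. Ours only guarantees unbreakability, a notion that goes back to Kawarabayashi and Thorup [17]. Korhonen [18] uses unbreakable decompositions to solve $k$-ECC sequentially in linear time for fixed $k$.

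**1.2.3. Geometric Graphs.** Chang and Zheng [8] solve connectivity and Euclidean minimum spanning tree in the plane in $O(1)$ rounds. Their algorithm for minimum cuts in plane graphs is approximate and concerns edge cuts. Gan, Wirth and Zhang [13] compute approximate DBSCAN in fixed dimension in $O(1)$ rounds, with a large sublinear memory per machine.

### 1.3. Hardness of Small Cuts in MapReduce.

The *one-cycle versus two-cycles conjecture* (see [19]) concerns algorithms with $n^{\delta}$ memory per machine, for a constant $\delta<1$, and polynomial total memory. It states that they need $\Omega(\log n)$ rounds to distinguish an $n$-cycle from two $n/2$-cycles with probability $2/3$. It has two known consequences for our problems.

- Connectivity needs $\Omega(\log D)$ rounds when $D\ge(\log n)^{1+\Omega(1)}$ [5]. The same holds for $k$-ECC, since every edge can be repeated $k$ times.
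- Biconnectivity is hard even at constant diameter [4]. The hard graphs contain a spanning star, so a traversal does not help. Results on vertex cuts in general graphs therefore need a restriction, such as a degree bound.

Standard methods do not give our bounds. Trying every candidate cut takes about $N^{k-1}$ memory. Augmenting paths require connectivity in subgraphs for which no traversal is known. A decomposition that shrinks the graph by a polynomial factor leaves cuts whose smaller side has $N^{\Omega(1)}$ vertices, and exploring such a side by repeated squaring can take $\Omega(\log N)$ rounds.

### 1.4. Contributions.

All our algorithms use $O(N^\delta)$ memory per machine and $O(N^{1+\varepsilon})$ memory in total, for arbitrary constants $\delta,\varepsilon\in(0,1)$.

- **Edge cuts in all graphs.** For $k=o(\log N/\log\log N)$, we solve $k$-ECC and small cut queries deterministically in $O(\log k)$ rounds from a traversal (Theorem 3.8). Without a traversal, $O(\log D+\log k)$ rounds suffice with high probability (Corollary 3.9).
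- **Vertex cuts in graphs of small degree.** For maximum degree $\Delta$ with $k\Delta^3=o(\log N/\log\log N)$, we answer vertex cut queries and group anchors by $k$-blocks in $O(\log(k\Delta))$ rounds from a traversal (Theorem 3.10).
- **Disk graphs.** For $n$ points in the plane with integer coordinates and $k\le(\log n)^{1/5}$, the same vertex problems take $O(\log k)$ rounds with high probability. Neither a traversal nor a degree bound is needed (Theorem 3.11).
- **A matching lower bound.** Under the conjecture, $k$-ECC needs $\Omega(\log k)$ rounds even with a traversal and at diameter two (Theorem 3.12).

The main new tools are Lemmas 3.1–3.3. A side of a small cut is a union of $O(k)$ intervals of the traversal. We show that a vertex can collect all connected small sides that contain it in $O(\log k)$ rounds, although they may contain very long paths. Applying this at a constant number of scales gives an unbreakable decomposition.

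## 2. Preliminaries

### 2.1. Some Definitions from Graph Theory.

**2.1.1. Hypergraphs.** Hypergraphs let us treat edge cuts and vertex cuts together. The *rank* $\rho\ge2$ bounds the number of nodes in a hyperedge. The *size* $|H|$ is the number of node–hyperedge incidences. For a node set $X$, let $\partial X$ be the set of hyperedges with nodes both inside and outside $X$.

The *clique graph* is the multigraph that replaces each hyperedge by a clique. Connectedness and components of node sets refer to this graph. *Contracting* a group of nodes merges them and deletes the hyperedges that are left with one node.

**2.1.2. Faithful Instances.** An *instance* is a connected hypergraph with linearly ordered nodes, in which each hyperedge is either *unit* or *rigid*. The hyperedge with identifier $i\ge1$ has weight $1+2^{-i}$ if it is unit, and $k+2^{-i}$ if it is rigid. Thus distinct sets of hyperedges have distinct weights $w$. Weights are compared using the identifiers and are never written out.

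A set of hyperedges is *small* if its weight is below $k$, that is, if it consists of fewer than $k$ unit hyperedges. A node set $X$ is a *small cut* if $\partial X$ is small. A *breakpoint* of $X$ is a pair of consecutive nodes of which exactly one lies in $X$. Given a parameter $K\ge k$, the instance is *faithful* if every small cut has at most $K$ breakpoints.

**2.1.3. Important Cuts.** We use the following form of the important cut theorem.

**Fact 2.1** ([10, Chapter 8]). *Let $u$ be a vertex of a multigraph and $Z$ a vertex set not containing $u$. Consider the vertex sets that contain $u$, avoid $Z$ and have at most $\tau$ leaving edges. There are at most $4^\tau$ such sets with the property that every connected such set is contained in one of them.*

### 2.2. Theoretical Models for MapReduce.

We use the massively parallel computation model. Words have $O(\log N)$ bits, and in each round a machine sends and receives at most as much as it can store. Sorting, prefix sums, aggregation by key and batches of table lookups take $O(1)$ rounds with linear memory [14a]. Constants in round bounds may depend on $\delta$ and $\varepsilon$.

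Local time is unrestricted in this model. Our local searches enumerate tuples of $O(\tau)$ stored items, with $\tau$ defined below. They are therefore polynomial for fixed $k$ and $\rho$. In that case, taking $\varepsilon<\delta$ places the algorithms in the MapReduce class MRC [16].

Throughout Sections 3.1–3.5 we put
$$\tau=2K\rho^2,\qquad h=4\tau,\qquad b=\lceil N^\gamma\rceil,\qquad q=2b^4,$$
where $\gamma>0$ is a small constant. We assume that $N$ is large and that $\tau=o(\log N/\log\log N)$. Hence $\tau^{O(\tau)}=N^{o(1)}\le\sqrt b$.

A procedure is *efficient* if it is deterministic, takes $O(\log\tau)$ rounds, uses $b^{O(1)}$ words per input item, and has local tasks of size $b^{O(1)}$. These exponents will be absolute constants. We can therefore choose $\gamma$ so that every factor $b^{O(1)}$ is at most $N^{\min(\delta,\varepsilon)}$. Independent instances are processed side by side with the same $b$.

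### 2.3. Spanning Trees and Plane Graphs.

**Fact 2.2** ([3, 4]). *With total memory $N^{1+\varepsilon}$, a traversal can be computed in $O(\log D)$ rounds with high probability.*

Indeed, the algorithm of [3, Theorem 1.4] finds a rooted spanning forest of depth $D^{O(1)}$. The algorithm of [4, Theorem 3] traverses a rooted tree in rounds logarithmic in its depth. Both report failure, so $O(\log N)$ parallel copies give high probability.

**Fact 2.3** ([8, Corollary 1.3 and Theorem 1.5]). *With $n^\delta$ memory per machine and linear total memory, the following can be computed in $O(1)$ rounds with high probability: a Euclidean minimum spanning tree (EMST) of $n$ points in the plane, and $2$-approximate single-source distances in a weighted straight-line plane graph.*

## 3. An Algorithm for Small Cuts in MapReduce

Section 3.1 gathers the small sides of cuts. Section 3.2 partitions an instance so that every small cut has a small side in every part. Sections 3.3 and 3.4 use this partition to shrink the instance. Section 3.5 answers queries and forms classes. Sections 3.6 and 3.7 give the applications, and Section 3.8 gives the lower bound.

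### 3.1. Gathering Pockets.

Let $Q$ be a graph on $\{1,\dots,M\}$ in which consecutive vertices are adjacent. Its degrees are arbitrary. A *pocket* is a connected set of at most $q$ vertices that has at most $h$ neighbors outside itself.

A set $\Phi$ of at most $h$ vertices cuts the order into at most $h+1$ maximal intervals, called *runs*. Two runs are adjacent if an edge joins them. For $y\notin\Phi$, the *ball* $B_j^\Phi(y)$ is the union of the runs at distance at most $j$ from the run of $y$. Define
$$P_j(y)=\bigcup\bigl\{B_j^\Phi(y):\ |\Phi|\le h,\ y\notin\Phi,\ |B_j^\Phi(y)|\le q\bigr\}.$$
If $X\ni y$ is a pocket and $\Phi$ is its set of neighbors, then $X=B^\Phi_j(y)$ for every $j\ge h$. So it suffices to compute $P_j(y)$ for some $j\ge h$. The key point is that this set is only $N^{o(1)}$ times larger than $q$.

**Lemma 3.1.** $|P_j(y)|\le 2q(6h+4)^j$.

*Proof.* Let $t_i=q(6h+4)^i$. We define sets that do not depend on $\Phi$, starting from $J_0(v)=\{v\}$. For a vertex set $I$, write $J_i(I)=\bigcup_{u\in I}J_i(u)$.

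- Let $I^+$ be the longest interval starting at $v$ with $|J_i(I^+)|\le t_i$, and $I^-$ the longest such interval ending at $v$. Put $A_i(v)=J_i(I^-)\cup J_i(I^+)$. Then $|A_i(v)|\le2t_i$.
- Let $J_{i+1}(v)$ be the union of $A_i(u)$ over $v$ and its neighbors $u$, if this union has at most $t_{i+1}$ elements. Otherwise let $J_{i+1}(v)=\emptyset$.

Fix $\Phi$ with $|B_j^\Phi(y)|\le q$, and write $Y_a=B_a^\Phi(y)$. We prove by induction on $i=0,\dots,j$ that
$$\text{(a) } |J_i(Y_{j-i})|\le t_i,\qquad\text{(b) } B_i^\Phi(v)\subseteq A_i(v)\ \text{ for all } v\in Y_{j-i}.$$

Statement (a) implies that $J_i(I)\subseteq A_i(v)$ for every run $I\subseteq Y_{j-i}$ and every $v\in I$. For $i=0$, (a) holds by assumption, and this implication gives (b).

Assume (a) and (b) for some $i<j$, and consider a run $I=[l,r]\subseteq Y_{j-i}$. For $v\in I$, the interval $I^+$ of $v$ ends no later than that of $r$. Likewise, the interval $I^-$ of $v$ starts no earlier than that of $l$. Hence $A_i(v)\subseteq A_i(l)\cup A_i(r)$. It follows that the union of the sets $A_i(u)$ over $u\in Y_{j-i}\cup\Phi$ has size at most
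$$4(h+1)t_i+2ht_i=t_{i+1}.$$

The set $Y_{j-i}\cup\Phi$ contains $Y_{j-i-1}$ and all its neighbors. So no set $J_{i+1}(v)$ with $v\in Y_{j-i-1}$ is emptied, and (a) holds for $i+1$.

Now let $v\in Y_{j-i-1}$ lie in the run $I$. The ball $B_{i+1}^\Phi(v)$ is the union of the balls $B_i^\Phi(u)$ over the vertices $u\notin\Phi$ that lie in $I$ or are adjacent to it. Each such $u$ lies in $Y_{j-i}$, so
$$B_i^\Phi(u)\subseteq A_i(u)\subseteq J_{i+1}(I)\subseteq A_{i+1}(v).$$
This proves (b) for $i+1$.

Taking $i=j$ gives $B_j^\Phi(y)\subseteq A_j(y)$ for every admissible $\Phi$. Hence $P_j(y)\subseteq A_j(y)$. □

Algorithm 1 doubles the radius, as in the truncated broadcasting of [3]. Lemma 3.1 keeps its lists short. Call a vertex *light* if it has at most $q+h$ neighbors.

**Algorithm 1** Gathering Pockets

```
Input: an ordered graph Q in which consecutive vertices are adjacent
Output: for each vertex y, a list R(y) containing all pockets through y
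1: for all y in parallel do
2:     Z(y) = the vertices within q positions of y, or within q positions
       of a neighbor of a light vertex that is within q positions of y.
3: for j = 1, 2, 4, ..., up to the first power of two that is at least h do
4:     for all y in parallel do
5:         Fetch the neighbors of the light vertices of Z(y).
6:         Compute P_j(y) locally.
7:         Z(y) = the union of P_j(z) over all z in P_j(y).
8: return the last P_j(y) as R(y).
```

**Lemma 3.2.** *Algorithm 1 is efficient. Each list $R(y)$ has at most $b^5$ vertices and contains every pocket through $y$.*

*Proof.* Consider a ball $B_j^\Phi(y)$ with at most $q$ vertices. The vertices of $B_{j-1}^\Phi(y)$ have all their neighbors in this ball or in $\Phi$, so they are light.

We claim that $Z(y)$ contains every such ball at the start of iteration $j$. For $j=1$ this follows from Line 2. For later iterations, use
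$$B_{2j}^\Phi(y)=\bigcup_{z\in B_j^\Phi(y)}B_j^\Phi(z),$$
and note that each ball on the right is no larger than the ball on the left.

A member of $\Phi$ affects $B_j^\Phi(y)$ only if it bounds a run of this ball or is adjacent to $B_{j-1}^\Phi(y)$. The machine of $y$ knows all candidates for such members. It tries every set of at most $h$ candidates and grows the corresponding ball. It rejects the set if the ball leaves $Z(y)$, exceeds $q$ vertices, or requires the neighbors of a vertex that is not light. The union of the accepted balls is exactly $P_j(y)$.

There are $O(\log h)$ iterations. By Lemma 3.1, every $P_j(y)$ that occurs has size at most $q\,\tau^{O(\tau)}\le b^5$. □

### 3.2. An Unbreakable Decomposition.

Let $\Gamma$ be a graph of maximum degree at most $\tau$ on $M\le N^{O(1)}$ ordered vertices, in which consecutive vertices are adjacent. A vertex set $X$ is *simple* if at most $\tau$ edges leave it. A set $C$ is *$\theta$-unbreakable* if
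$$\min(|C\cap X|,\,|C\setminus X|)\le\theta$$
for every simple $X$. Algorithm 2 lowers $\theta$ by a factor $b$ at each level, and each part carries the induced order.

**Algorithm 2** Unbreakable Decomposition

```
Input: the ordered graph Γ
Output: a partition of its vertices into b^3-unbreakable parts
 1: Start with one part. Let L be the least integer with b^L ≥ M.
 2: for θ = b^L, b^(L-1), ..., b^4 do
 3:     β = θ/b^4 and σ = θ/b^2.
 4:     for each part C with |C| > θ/b in parallel do
 5:         Cut C into blocks of β consecutive vertices and into segments
            of b^2 consecutive blocks. The last ones may be shorter.
 6:         Q = the graph on the blocks in which two blocks are adjacent
            if they are consecutive or an edge of Γ joins them.
 7:         Run Algorithm 1 on Q. For each segment that lies in some
            pocket, choose one such pocket.
 8:         Assign each block to the first chosen pocket containing it.
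            This gives the pieces. The unassigned blocks form a part C_0.
 9:         while a piece has a set of blocks, forming at most h+1 intervals
            of the piece, such that this set and the rest of the piece have
            more than σ vertices each and at most hτβ edges join them do
10:             Split the piece accordingly.
11:         Replace C by C_0 and the pieces.
```

**Lemma 3.3.** *Algorithm 2 is efficient. Its parts are $b^3$-unbreakable, and at most $M/b$ edges join different parts.*

*Proof.* There are $L=O(1)$ levels. A pocket is determined by one of its blocks and its at most $h$ neighbors, so Line 7 is a local search in the gathered list. A piece has at most $q$ blocks. One machine can hold the edge counts between these blocks and execute Lines 9–10.

*Unbreakability.* Suppose that $C$ is $\theta$-unbreakable and $X$ is simple. We show that the new parts have at most $\theta/b$ vertices on one side of $X$.

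The set $X$ has at most $\tau$ breakpoints in $C$. Let $\Phi$ consist of the blocks that contain an end of such a breakpoint or an end of an edge leaving $X$. Then $|\Phi|\le4\tau=h$, and each component of $Q-\Phi$ lies on one side of $X$.

Let $A$ be the smaller of $C\cap X$ and $C\setminus X$. Since $|A|\le\theta$, every component of $Q-\Phi$ inside $A$ has at most $b^4+1$ blocks, and so it is a pocket. A segment that meets $A$ and avoids $\Phi$ lies in such a component, so Line 8 removes it from $C_0$. Therefore
$$|C_0\cap A|\le h\sigma\le\theta/b.$$

Next, let $C'$ be a final piece. Its blocks that are outside $\Phi$ and inside $X$ form at most $h+1$ intervals of $C'$. Every edge between them and the rest of $C'$ touches a block of $\Phi$, so there are at most $h\tau\beta$ such edges. Since Line 9 did not split $C'$, one of these two sets has at most $\sigma$ vertices. Thus one side of $X$ contains at most $\sigma+h\beta\le\theta/b$ vertices of $C'$.

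*Cut edges.* At most $h\tau\beta$ edges of $\Gamma[C]$ leave any pocket, and at most $2|C|/\sigma$ pockets are chosen. Line 10 is executed at most $|C|/\sigma$ times, because both resulting pieces have more than $\sigma$ vertices. So one level cuts at most $3h\tau M/b^2$ edges, and all levels together cut at most $M/b$. □

### 3.3. Counting the Hyperedges of Tight Sets.

Let $J$ be a hypergraph of rank $\rho$ with a set $U$ of terminals. Its hyperedges are weighted as in Section 2.1.2, except that some, called *links*, have weight zero.

A node set $A$ is *tight* if $|\partial A|\le2K$ and no set $B$ *beats* it, meaning that
$$B\cap U=A\cap U,\qquad|\partial B|\le|\partial A|,\qquad w(\partial B)<w(\partial A).$$
The condition on $|\partial B|$ will make tightness testable locally.

The complement of a tight set is tight. So is each component $A_1$ of a tight set $A$. Indeed, $\partial A$ is the disjoint union of $\partial A_1$ and $\partial(A\setminus A_1)$. If $B$ beat $A_1$, then $(A\setminus A_1)\cup B$ would beat $A$.

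**Lemma 3.4.** *At most $\tau^{O(\tau)}|U|$ hyperedges of positive weight lie in boundaries of tight sets.*

*Proof.* Call a set $Y$ *splitting* if at most $\tau$ edges of the clique graph leave it and both $Y$ and its complement contain at least $3\tau$ terminals.

*Splitting.* If a splitting set $Y$ exists, mark and delete the hyperedges of $\partial Y$, make their nodes terminals, and continue separately on the two sides. This marks at most $\tau$ hyperedges and adds at most $\tau$ terminals to each side. The restriction of a tight set to either side is tight there, because a set beating the restriction could be substituted into the original set.

Give a piece with $t$ terminals the potential $t-2\tau$. A split does not increase the total potential, and each new piece has potential at least $\tau$. So there are at most $|U|/\tau$ splits. At most $|U|$ hyperedges are marked, and the final pieces have at most $3|U|$ terminals in total.

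*A final piece.* Consider a piece with $t$ terminals and no splitting set. At most $2K\rho^2=\tau$ edges leave a tight set. So a tight set or its complement has fewer than $3\tau$ terminals. By passing to components, it suffices to consider connected tight sets $A$ with fewer than $3\tau$ terminals.

If $A$ has no terminal, comparison with $\emptyset$ gives $w(\partial A)=0$. Otherwise, tight sets with the same terminals and the same value of $|\partial A|$ have the same boundary weight, and hence the same boundary hyperedges of positive weight. So each possible set of terminals accounts for at most $4K^2$ hyperedges. It remains to show that only $\tau^{O(\tau)}$ possible sets of terminals contain a fixed terminal $u$.

This is immediate if $t\le9\tau^2$. Otherwise, fix $3\tau$ disjoint sets of $3\tau$ terminals each, none containing $u$. The set $A$ avoids one of them, say $Z$. By Fact 2.1, $A$ lies in one of $4^\tau$ sets that depend only on $u$ and $Z$, avoid $Z$, and have at most $\tau$ leaving edges. These sets are not splitting, so each has fewer than $3\tau$ terminals. This leaves at most $3\tau\cdot4^\tau\cdot2^{3\tau}$ possibilities. □

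### 3.4. Sparsifying a Faithful Instance.

Let $H$ be a faithful instance with a nonempty set $U$ of terminals. A small cut $X$ is *optimal* if it minimizes $w(\partial X)$ among all sets with the same intersection with $U$. We contract $H$ without destroying any optimal cut.

**Algorithm 3** One Phase of Sparsification

```
Input: a faithful instance H, terminals U
Output: a smaller faithful instance
1: Replace each node by consecutive nodes, one for each of its hyperedges,
   joined by a path of rigid edges. One copy represents each terminal.
2: Γ = the graph joining nodes that are consecutive or share a hyperedge.
3: Partition Γ with Algorithm 2.
4: U' = U, the nodes of all hyperedges that meet two parts, and every
   b-th node of each part.
5: for each part C in parallel do
6:     J = the hyperedges inside C, and a link between each two consecutive
       nodes of C. The terminals of J are the nodes of U' in C.
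7:     𝒜 = the connected tight sets of J with at most b^3 nodes.
       Keep the hyperedges of positive weight in their boundaries.
8:     Delete the links and the kept hyperedges from J. Each remaining
       component inside a member of 𝒜 is a group. All other nodes of C
       form one more group.
9: Contract the groups in H, and place each at the position of its first node.
```

**Lemma 3.5.** *Algorithm 3 is efficient. Its output is faithful and has size at most $\tau^{O(\tau)}(|U|+|H|/b)$. Every optimal cut is a union of groups.*

*Proof.* Line 1 changes neither the small cuts nor their numbers of breakpoints. It produces $M=|H|$ nodes. The graph $\Gamma$ has maximum degree at most $\rho+1$. At most $k\rho^2+K\le\tau$ of its edges leave a small cut, so small cuts are simple.

*Optimal cuts survive.* Let $X$ be optimal and $C$ a part. The boundary of $X\cap C$ in $J$ consists of fewer than $k$ hyperedges of $H$ and at most $K$ links. No set beats $X\cap C$. Substituting such a set into $X$ would change neither the terminals nor the status of any hyperedge meeting two parts, and it would lower the weight.

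Hence $X\cap C$ and $C\setminus X$ are tight. By Lemma 3.3, one of them has at most $b^3$ nodes, and its components belong to $\mathcal A$. Every member of $\mathcal A$ is a union of groups, because its boundary hyperedges are deleted in Line 8. Therefore $X$ is a union of groups.

*Size and faithfulness.* At most $M/b$ hyperedges meet two parts, so $|U'|\le|U|+(\rho+1)M/b$. A hyperedge that lies inside a part and is not kept lies inside a group, so it disappears. Lemma 3.4 now gives the size bound.

A small cut of the output lifts to a small cut of the input. The new order is a subsequence of the old one, so the cut has at most $K$ breakpoints.

*Implementation.* Run Algorithm 1 on the clique graph of $J$, in which consecutive nodes are adjacent. Let $A\ni y$ be connected, with $|A|\le b^3$ and $|\partial A|\le2K$. Then $A$ is a pocket, so $A\subseteq R(y)$.

Suppose that $B$ beats $A$. Dropping the components of $B$ without terminals only removes boundary hyperedges. So we may assume that every component of $B$ contains a terminal, which also lies in $A$.

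Since $\partial B$ contains at most $2K$ links, $B$ consists of at most $2K+1$ intervals. It contains at most $b^3$ terminals, and every $b$-th node of $C$ is a terminal. Therefore
$$|B|\le(b^3+2K+1)\,b\le q.$$
So the components of $B$ are pockets meeting $A$, and $B\subseteq\bigcup_{z\in R(y)}R(z)$.

The machine of $y$ fetches this union together with its incident hyperedges. It then enumerates the members of $\mathcal A$ through $y$, one at a time, and reports the kept hyperedges. Once these reports are distributed, it can find the group of $y$. If $y$ lies in a member of $\mathcal A$, its component lies in $R(y)$. Otherwise $y$ belongs to the remaining group of $C$. □

### 3.5. Queries and Classes.

A *query* consists of two disjoint sets $S,S'$ of at most $\tau$ nodes each. Its answer is the lightest set of hyperedges that separates $S$ from $S'$, if this set is small, and $\bot$ otherwise.

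**Lemma 3.6.** *Any $t\le N^{O(1)}$ queries on a faithful instance $H$ can be answered efficiently, with total memory $(|H|+t)\,b^{O(1)}$.*

*Proof.* By Lemma 3.5 and the bound $\tau^{O(\tau)}\le\sqrt b$, a constant number of phases reduces the instance to size $\tau^{O(\tau)}|U|$.

This preserves the answers to all queries on nodes of $U$. A small answer is the boundary of an optimal cut, so it survives. Contraction creates no new separating sets. If a node of $S$ is merged with a node of $S'$, the answer is $\bot$.

Split the queries evenly into at most $b$ batches. For each batch, reduce a copy of the instance, using the nodes of that batch as terminals, and recurse. After $O(1)$ levels, each batch is a single query on an instance of size $\tau^{O(\tau)}$, which is solved locally. At any level the copies have total size at most $b\,(|H|+\tau^{O(\tau)}t)$. □

Queries on all pairs would take quadratic memory. To form classes with fewer queries, we use the uniqueness of lightest cuts, in the spirit of [1]. The pivots are selected by merging and reducing [9].

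Suppose we have at most $N$ *items*, and each small set $F$ partitions them into at most $\tau$ classes. Suppose also that one query returns the lightest small set $F(u,v)$ that separates two given items. Put $d(u,v)=w(F(u,v))$, and $d(u,v)=\infty$ if there is no such set. A set that separates $u$ from $x$ separates $v$ from one of them, so
$$d(u,x)\ge\min(d(u,v),d(v,x)).$$
Hence $d=\infty$ is an equivalence relation, and any two sets of the form $\{x:d(v,x)>t\}$ are nested or disjoint. We call these sets *clusters*.

**Algorithm 4** Refining a Group of Items

```
Input: a set W of items that is a union of equivalence classes
Output: a partition of W into unions of equivalence classes
1: W' = W.
2: while |W'| > b^2 do
3:     Cut W' into chunks of b^2 items, the last one possibly shorter.
       Query all pairs inside each chunk.
4:     Order each chunk so that every cluster meets it in an interval.
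5:     W' = every b-th item of every chunk.
6: Call the items of W' pivots. Query every item of W against every pivot.
7: Label v by (p, F(v,p)), where p is the first pivot maximizing d(v,p).
8: return the sets of items with equal labels.
```

**Lemma 3.7.** *The equivalence classes of the items can be computed efficiently.*

*Proof.* Equivalent items receive the same label, and the items labeled $(p,\bot)$ form one full class. We show that every other label is given to at most $|W|/\sqrt b$ items. Then $O(1)$ levels of Algorithm 4 suffice. Each level asks $O(1)$ batches of at most $b^2N$ queries in total.

Let $W_0=W,W_1,\dots,W_\ell$ be the successive values of $W'$. Then $|W_i|\le|W|/b^i$ and $\ell=O(1)$. For $i<\ell$, the set $W_i$ has at most $2|W_i|/b^2$ chunks. So every cluster $Z$ satisfies
$$|Z\cap W_i|\le b\,|Z\cap W_{i+1}|+2|W_i|/b.$$
Thus a cluster without a pivot contains at most $2\ell|W|/b$ items of $W$.

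Consider two items $v,v'$ labeled $(p,F)$, with $F\ne\bot$. Then $d(v,v')\ge w(F)$. If $F$ does not separate them, this inequality is strict, because no other set has weight $w(F)$. So the items with this label that lie in the $F$-class of $v$ belong to the cluster $\{x:d(v,x)>w(F)\}$. By the choice of $p$, this cluster has no pivot. The label is therefore given to at most $2\tau\ell|W|/b\le|W|/\sqrt b$ items. □

### 3.6. $k$-Edge-Connected Components.

**Theorem 3.8.** *Fix $\delta,\varepsilon\in(0,1)$, and let $2\le k=o(\log N/\log\log N)$. Given a graph of size $N$ and a traversal, a deterministic algorithm computes the following in $O(\log k)$ rounds, with $O(N^\delta)$ memory per machine and $O(N^{1+\varepsilon})$ memory in total:*

1. *the $j$-edge-connected components for all $j\le k$;*
2. *the answers to $N$ small edge cut queries;*
3. *a minimum edge cut of every component that has a cut of size below $k$.*

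*Proof.* The traversal identifies the components, and we treat them separately. Regard a component as an instance of rank $2$ with unit edges, ordered by the traversal.

The Euler tour of its spanning tree visits the vertices for the first time in preorder, and it uses every tree edge twice. Between the two vertices of a breakpoint, the tour must cross the cut. So a small cut has fewer than $2k$ breakpoints. The instance is faithful with $K=2k$, and $\tau=16k$.

A lightest cut has minimum cardinality, so Lemma 3.6 gives (2). Querying the root against every other vertex gives (3).

Deleting fewer than $k$ edges leaves at most $k$ components. So Lemma 3.7 applies with the vertices as items. By Menger's theorem, its classes are the $k$-edge-connected components. Running this for all $j\le k$ in parallel gives (1). □

Combining the theorem with Fact 2.2 removes the traversal from the input.

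**Corollary 3.9.** *For the same $k$ and the same memory bounds, the problems of Theorem 3.8 can be solved without a given traversal in $O(\log D+\log k)$ rounds with high probability.*

### 3.7. Vertex Cuts and Density-Based Clusters.

**Theorem 3.10.** *Let a graph of size $N$ and maximum degree $\Delta$ be given with a traversal. Suppose $k\ge2$ and $k\Delta^3=o(\log N/\log\log N)$. With the memory bounds of Theorem 3.8, a deterministic algorithm does the following in $O(\log(k\Delta))$ rounds:*

1. *it answers $N$ small vertex cut queries between nonadjacent vertices;*
2. *it finds a minimum vertex cut of every component that has a cut of size below $k$;*
3. *it groups $N$ given anchors by $k$-blocks.*

*Proof.* Work in one component. Create a node for each edge and two nodes $v^+,v^-$ for each vertex $v$. Represent $v$ by a unit hyperedge consisting of $v^+$, $v^-$ and the nodes of its edges. The rank is at most $\Delta+2$.

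A vertex set meets all paths between vertex sets $Y$ and $Y'$ exactly when its hyperedges separate $\{v^+:v\in Y\}$ from $\{v^-:v\in Y'\}$.

Order the nodes by the traversal, placing the node of each edge with its earlier endpoint. Let a small cut have boundary $F$. The nodes of all vertices in one component of the graph minus $F$ lie on the same side. So a breakpoint occurs either among the nodes placed with a vertex of $F$, or between two consecutive vertices whose stretch of the Euler tour touches $F$. There are $O(k\Delta)$ such places. The instance is therefore faithful with $K=O(k\Delta)$, and $\tau=O(k\Delta^3)$.

For (1), take $Y$ and $Y'$ to be the neighborhoods of the two vertices, and apply Lemma 3.6.

For (2), every vertex of a minimum cut has neighbors in two different components of the remaining graph. So it suffices to query all nonadjacent pairs that have a common neighbor.

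For (3), after deleting fewer than $k$ vertices, each anchor has a surviving vertex, and its survivors lie in one component. This partitions the anchors into at most $k\Delta$ classes. Two anchors are never separated in this way exactly when their union is inseparable, that is, when they lie in the same $k$-block. Apply Lemma 3.7. □

Now let $P$ be a set of $n$ distinct points in the plane with integer coordinates of $O(\log n)$ bits. Its *disk graph* $G$ joins points at distance at most $r$. When $P$ is the set of core points of DBSCAN, the components of $G$ are the clusters, without their border points.

The graph $G$ may have $\Theta(n^2)$ edges. Algorithm 5 replaces it by a subgraph of degree $O(k)$, using the vertex sampling idea of [11].

Define a *kernel* of a simple graph as follows. Take a maximal matching. If it has at least $k$ edges, keep $k$ of them. Otherwise, keep $k$ incident edges at each matched vertex, or all of them if there are fewer. A kernel has $O(k^2)$ edges and degree at most $3k$. If fewer than $k$ vertices are deleted and some edge of the graph survives, then some edge of the kernel survives. This property is preserved under unions and under taking kernels again.

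**Algorithm 5** A Sparse Certificate for a Disk Graph

```
Input: the points P, a radius r, an integer k
Output: a subgraph G' of the disk graph, with a traversal
1: Draw Θ(k^3 log n) samples, each containing each point with probability 1/k.
2: G'' = the edges of length at most r in the EMSTs of the samples.
3: Build a grid with cells of side r/2. Order the points in each cell, and
   join each point in G' to the next k points of its cell.
4: For each pair of cells, add to G' a kernel of the edges of G'' between
   them, computed by merging kernels along an aggregation tree.
5: Add to G' the edges of length at most r in the EMST of P, and compute
   a traversal of this forest.
```

**Theorem 3.11.** *Let $2\le k\le(\log n)^{1/5}$. The three tasks of Theorem 3.10, with up to $n$ queries and anchors, can be solved for the disk graph of $P$ in $O(\log k)$ rounds with high probability. The algorithm uses $O(n^\delta)$ memory per machine and $O(n^{1+\varepsilon})$ memory in total. The vertex sets of the biconnected components can be computed in $O(1)$ rounds within the same memory bounds.*

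*Proof.* *The certificate.* Fix a set $F$ of fewer than $k$ points and an edge $uv$ of $G-F$. A sample contains $u$ and $v$ and avoids $F$ with probability at least $1/(ek^2)$. In that case, the EMST of the sample joins $u$ to $v$ by edges of length at most $r$. A union bound over the $n^{O(k)}$ choices shows that, with high probability, $G''-F$ and $G-F$ have the same components for every such $F$.

The surviving points of each cell remain connected by the edges of Line 3. If an edge of $G''-F$ joins two cells, then so does a surviving edge of their kernel. Hence $G'-F$ and $G-F$ have the same components.

Each cell has $O(1)$ cells within distance $r$, and a planar EMST has degree at most $6$. So $G'$ has degree $O(k)$. Lines 1–4 take $O(1)$ rounds by Fact 2.3.

*The traversal.* Draw a tiny square around each vertex of the EMST of $P$. Replace each edge by two very close parallel segments that end on these squares. Join consecutive segment ends along the boundary of each square. The result is a simple polygon with $O(n)$ vertices that follows an Euler tour of the tree. The construction is local to each vertex, and offsets of size $n^{-O(1)}$ suffice. Delete one polygon edge to obtain a path.

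To rank this path, sample $b$ of its edges. For each sampled edge in parallel, give it weight ten times the number of path vertices, give all other edges weight $1$, and apply Fact 2.3 from the first vertex. Each vertex learns how many sampled edges precede it. This splits the path into ordered subpaths with known first vertices. With high probability, each is shorter by a factor $\Omega(b/\log n)$. After $O(1)$ levels of recursion, the subpaths fit in single machines. We thus obtain the tour and a preorder.

Using prefix sums on the tour, count for each vertex the edges longer than $r$ on its path to the root. Sort the vertices by this count, and then by preorder. Each tree of the forest in Line 5 now appears consecutively and in preorder. This is a traversal of $G'$.

*Conclusion.* Apply Theorem 3.10 to $G'$, where $k\Delta^3=O(k^4)=o(\log n/\log\log n)$. The graphs $G$ and $G'$ have the same vertex cuts of size below $k$, the same anchors and the same $k$-blocks. For $k=2$, use the edges of $G'$ as anchors. The endpoints of the edges in each resulting group form a biconnected component. □

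### 3.8. A Lower Bound Given a Traversal.

The proof combines the cycle shrinking of [5] with an apex vertex, as in [4].

**Theorem 3.12.** *Assume the one-cycle versus two-cycles conjecture, and fix $\delta<1$. For $k\le\log N$ larger than a suitable constant, solving $k$-ECC with probability $2/3$, using $N^\delta$ memory per machine and polynomial total memory, requires $\Omega(\log k)$ rounds. This holds even for multigraphs of diameter two that are given with a traversal.*

*Proof.* Suppose that $R$ rounds suffice. Parallel repetition and majority voting on canonical labels make the error polynomially small, at the cost of $O(1)$ more rounds.

Take a cycle instance with $n=\Theta(N/k)$ vertices. We repeatedly shrink it. In one step, build an auxiliary graph as follows.

1. Omit each edge independently with probability $p=k^{-1/2}$.
2. Replace every remaining edge by $k$ parallel edges.
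3. Add an apex, joined to every vertex by one edge.
4. Pad the graph to size $N$ with leaves at the apex.

The auxiliary graph has diameter two. Any order that starts at the apex is a traversal.

Consider a component formed by the edges that were not omitted. If it has fewer than $k$ vertices, it is exactly one $k$-edge-connected component. Otherwise it lies in the class of the apex. In the cycle instance, contract every class that does not contain the apex. This preserves the number of connected components.

A vertex lies in a component with at least $k$ vertices with probability at most $2(1-p)^{(k-1)/2}\le p$. The number of components is at most the number of omitted edges plus two. So an instance with $n'$ vertices shrinks to at most $2pn'+2$ vertices in expectation.

After $O(\log n/\log k)$ steps, only $O(1)$ vertices remain with probability at least $0.9$, and one machine finishes the computation. The whole procedure takes $O((R+1)\log n/\log k)$ rounds. Its memory per machine is $N^\delta\le n^{\delta'}$ for a constant $\delta'<1$. The conjecture now gives $R=\Omega(\log k)$. □

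## 4. Conclusions and Open Problems

For $k=o(\log N/\log\log N)$ and total memory $N^{1+\varepsilon}$, computing $k$-edge-connected components from a traversal takes $O(\log k)$ rounds, and this is conditionally optimal. For every fixed $k$, the problem therefore has the same $O(\log D)$ round bound as plain connectivity. In the plane, density-based clusters can be tested for $k$-vertex-connectivity in constant rounds for every fixed $k$, whatever their shape.

Several questions remain open. The factors $\tau^{O(\tau)}$ in Lemmas 3.1 and 3.4 limit the range of $k$, and we do not know whether $O(\log k)$ rounds suffice for larger $k$. We also do not know whether linear total memory is possible. For vertex cuts we group given anchors, but for $k\ge3$ we do not list all $k$-blocks. Finally, the lower bound does not apply to disk graphs, where the factor $\log k$ may be avoidable.
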